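# The Square-Root Rate of Calibration Distance Ends at Three Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

For binary outcomes, the minimax calibration distance over $T$ rounds is $\Theta(\sqrt T)$. We show that with $K$ possible outcomes the minimax exponent of randomized forecasters equals $1/2$ if and only if $K\le3$. For every $K\ge4$, every $\varepsilon>0$ and all large $T$, each randomized forecaster has expected distance at least $T^{\alpha_K-\varepsilon}$ on some fixed outcome string, where

$$\alpha_K=1-\frac{2}{K-1+\min\{6/K,\ 4/(K-2)\}}.$$

The first three values are $5/9$, $8/13$ and $2/3$. A complementary upper bound under simultaneous play has exponent $1-2/(K+1)$, which is within $0.06$ of $\alpha_K$ for every $K\ge4$. The lower bound uses a randomly interrupted tour of the simplex along which residuals from different stops cannot cancel. Nesting these tours forces a forecaster with small distance to track the outcome mean more accurately than the data permit. The exact exponent for $K\ge4$ is not determined here.

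## 1 Introduction

A forecaster who announces distributions over $K$ outcomes is calibrated if every announced distribution equals the empirical distribution on the rounds where it was used [6, 9]. Błasiok, Gopalan, Hu, and Nakkiran measure a departure from this condition by the cost of moving to a calibrated predictor [2].

The sequential rate of this distance is known for $K=2$. Qiao and Zheng placed it between $T^{1/3}$ and $\sqrt T$ [17], and Arunachaleswaran, Collina, Roth, and Shi attained the upper bound deterministically [1]. The manuscript [13] proved the rate $\Theta(\sqrt T)$ under simultaneous play and asked about randomized forecasters facing a fixed string. Ji and Gu proved the same rate in that protocol [11].

**Our results.** We extend the minimax theorem to $K$ outcomes and find where its exponent changes. The exponent remains $1/2$ for three outcomes. From four outcomes on it is strictly larger, even for randomized forecasters against a fixed string.

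| $K$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| lower exponent | $1/2$ | $1/2$ | $5/9$ | $8/13$ | $2/3$ | $12/17$ |
| upper exponent | $1/2$ | $1/2$ | $3/5$ | $2/3$ | $5/7$ | $3/4$ |

The main contribution is the lower bound for $K\ge4$. For these $K$, the best published lower bound known to us is the $\Omega(\sqrt T)$ inherited from the binary case. The upper bound combines standard tools and is included to establish the threshold.

**Proof ideas.** The adversary moves the outcome mean through many small cells and hides one sign in each. The difficulty is that a forecaster may pool many cells and repair its errors later. To prevent this, we order the cells so that later ones lie above the tangent planes at earlier ones. A sideways error can then be repaired only by creating an upward error. One additional coordinate ensures that no cell lies directly above another, and random interruptions make it costly to prepare a downward error in advance.

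Repeating this tour inside each cell multiplies the number of cells. We rotate the roles of the coordinates so that the cells remain nearly round, which allows Lipschitz tests to distinguish them.

## 2 Protocols and main results

We first fix the loss and the protocols, and then state the bounds. Throughout, $d=K-1$.

### 2.1 Calibration distance

Let $\Delta$ be the probability simplex in $\mathbb R^K$, and identify outcomes with its vertices. Given outcomes $y_1,\dots,y_T$, let

$$\mathcal C(y)=\Big\{r\in\Delta^T:\ \sum_{t:\,r_t=z}(y_t-z)=0\ \text{ for all }z\in\Delta\Big\}.$$

For forecasts $p\in\Delta^T$, define

$$\operatorname{CalDist}(p,y)=\min_{r\in\mathcal C(y)}\sum_{t=1}^T\tfrac12\|p_t-r_t\|_1. \tag{2.1}$$

For $K=2$ this is the loss used in [11, 13, 17].

### 2.2 Simultaneous and oblivious protocols

A randomized forecaster knows $T$ and chooses $p_t$ as a measurable function of the past and a private random seed. An adaptive adversary chooses $y_t$ from the earlier forecasts and outcomes, without seeing $p_t$. An oblivious adversary knows the forecasting rule and fixes the whole string before play.

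Write $V^{\rm ad}_{T,K}$ and $V^{\rm obl}_{T,K}$ for the corresponding minimax expected distances. Then $V^{\rm obl}_{T,K}\le V^{\rm ad}_{T,K}$.

### 2.3 Main minimax theorem

For $K\ge4$, put

$$\delta_K=\min\Big\{\frac6K,\frac4{K-2}\Big\},\qquad \alpha_K=1-\frac2{K-1+\delta_K}. \tag{2.2}$$

**Theorem 2.1 (Lower bound for four or more outcomes).** *For every $K\ge4$ and $\varepsilon>0$, and all sufficiently large $T$,*

$$V^{\rm obl}_{T,K}\ge T^{\alpha_K-\varepsilon}.$$

*One distribution on outcome strings, independent of the forecaster, forces this bound in expectation.*

**Proposition 2.2 (Upper bound).** *We have $V^{\rm ad}_{T,3}=O(\sqrt T\log T)$. For each fixed $K\ge4$, we have $V^{\rm ad}_{T,K}=O(T^{1-2/(K+1)})$.*

The first coordinates of a calibrated sequence form a calibrated binary sequence. Hence the bound $V^{\rm obl}_{T,2}\ge9\sqrt T/310$ of [11, Corollary 4.3] holds for every $K$. Since $\alpha_K\ge5/9$, we obtain the threshold.

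**Corollary 2.3 (Range of the square-root rate).** *In either protocol, the minimax calibration distance for a fixed $K\ge2$ is $T^{1/2+o(1)}$ if and only if $K\le3$.*

*Remark 2.4 (Smooth calibration).* The lower bound uses the loss only through Lemma 4.1. That lemma also holds, up to constants, for the smooth calibration error $\sup_f\sum_t\langle f(p_t),y_t-p_t\rangle$, where $f$ ranges over $1$-Lipschitz vector fields bounded by $1$. Theorem 2.1 therefore applies to that loss as well.

## 3 Related work

The closest results concern two outcomes. Several of the techniques we use were developed for other losses.

**Distance to calibration.** Smooth calibration goes back to Kakade and Foster [12], and its relation to calibration distance is due to [2]. The binary lower bounds of [11, 13] use constant and affine witnesses. Our proof uses many local witnesses at each of many scales. Wang and Yang study the offline cost of turning fractional calibrations into exact ones for binary outcomes [19].

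**Expected calibration error.** Lower bounds above $\sqrt T$ are known for the discontinuous binary calibration error [5, 16], and its high-dimensional behavior is studied in [8, 14, 18]. Calibration distance is at most that error, so such lower bounds do not transfer to it directly.

**Borrowed techniques.** Preserving an error by stopping early, and keeping later means on one side of it, come from Qiao and Valiant [16]; see also [17]. Randomly abandoning subtrees appears in lower bounds for swap regret [4, 15]. Collina, Lu, Noarov, and Roth prove multicalibration lower bounds by first forcing honest forecasts and then charging for noise [3]. We follow that outline, but have no contexts or groups with which to force honesty. The tour in Section 5.1 takes their place. Our upper bound uses Hart's minimax argument [10] and Dudley's dyadic matching [7].

## 4 Calibration witnesses

In Sections 4 and 5 we drop the last coordinate and regard $\Delta$ as a subset of $\mathbb R^d$. The symbol $\|\cdot\|$ denotes the maximum norm or its operator norm. On $\Delta$, distances in this norm are at most the total variation distances in (2.1).

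**Lemma 4.1 (Local witnesses).** *Let $\Phi$ be a finite family of $M$-Lipschitz functions $\Delta\to[0,1]$, at most $k$ of which are nonzero at any point. Then*

$$\sum_{\varphi\in\Phi}\Big\|\sum_t\varphi(p_t)(y_t-p_t)\Big\|\le2k(M+1)\operatorname{CalDist}(p,y).$$

*Proof.* If $r\in\mathcal C(y)$, then $\sum_t\varphi(r_t)(y_t-r_t)=0$ for every $\varphi$. Replacing $r_t$ by $p_t$ affects at most $2k$ of these sums, each by at most $(M+1)\|p_t-r_t\|$. □

Our adversary is described by a *script*. This is a sequence $q_1,\dots,q_{T'}\in\Delta$ with $T'\le T$, determined by a finite random variable $\omega$. Given $\omega$, the first $T'$ outcomes are independent with means $q_t$. All remaining outcomes equal one uniformly random vertex, drawn independently.

Fix a forecaster and let $\Gamma$ be its expected calibration distance against this distribution. For $t\le T'$, let $\mu_t$ be the law of $p_t$ given $\omega$. It depends only on $q_1,\dots,q_{t-1}$. Put

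$$\operatorname{Res}(\varphi)=\sum_{t\le T'}\int\varphi(p)(q_t-p)\,\mu_t(dp).$$

**Lemma 4.2 (Removing noise and padding).** *Let $\Phi$ be as in Lemma 4.1, possibly depending on $\omega$. Then*

$$\mathbb E\sum_{\varphi\in\Phi}\|\operatorname{Res}(\varphi)\|\le2Kk(M+1)\,\Gamma.$$

*Proof.* Fix $\omega$ and $\varphi$. Choose a signed coordinate functional $\ell$ with $\ell(\operatorname{Res}(\varphi))=\|\operatorname{Res}(\varphi)\|$. With probability at least $1/K$, the padding vertex maximizes $\ell$ on $\Delta$.

On that event, $\ell$ is nonnegative on each padding term $\varphi(p_t)(y_t-p_t)$. The first $T'$ terms still have total conditional mean $\operatorname{Res}(\varphi)$. Thus the norm of the full sum has conditional expectation at least $\|\operatorname{Res}(\varphi)\|/K$ given $\omega$. Sum over $\varphi$ and apply Lemma 4.1. □

## 5 The lower bound for four or more outcomes

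We construct one tour, nest copies of it, and then hide a sign in each final cell.

Fix $K\ge4$, a multiple $n\ge4d+8$ of $4$, and a nesting depth $J$. The integer $L$ is always sufficiently large in terms of these parameters. Constants $C$ may depend on $K,n,J$, but not on $L$, $T$ or the forecaster. Set

$$\gamma=\frac4{4-\delta_K}\in(1,2),\qquad h=n^{-L},\qquad g=h^{2\gamma},$$

$$\Lambda=2K^3,\qquad\kappa=\frac1{100d\Lambda n},\qquad B=[-1,1]^d.$$

### 5.1 A tour without cancellation

A *type* assigns a role to each coordinate of $\mathbb R^d$. There is one *normal* coordinate $w$, one *marker* coordinate $u$, and a set $x$ of $c\ge0$ *curved* coordinates. The remaining coordinates $o$ are *idle*.

Fix a type. For $p\in\mathbb R^d$, define a linear map and a norm by

$$M_pz=\big(hz_x,\ h^2z_u,\ h^2z_w+2h\langle p_x,z_x\rangle,\ z_o\big),$$

$$\|z\|_{[p]}=\|M_p^{-1}z\|=\max\Big\{\frac{\|z_x\|}h,\ \frac{|z_u|}{h^2},\ \frac{|z_w-2\langle p_x,z_x\rangle|}{h^2},\ \|z_o\|\Big\}.$$

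Directly from the definition,

$$\|z\|_{[p]}\le\Big(1+\frac{2d\|p_x-p'_x\|}h\Big)\|z\|_{[p']}. \tag{5.1}$$

Also $\|z\|_{[p]}\le Ch^{-2}\|z\|$ whenever $p\in2\Lambda B$.

**Stations.** Write $\sigma_j=n^{-2j}$. Consider words of $L$ letters $(b_j,\xi_j)$, where

$$b_j\in\{0,\dots,n^2/8-1\},\qquad\xi_j\in\{0,\dots,n/4-1\}^c.$$

Their prefixes form a tree, with level equal to prefix length. To a word associate

$$x=\sum_j\xi_jn^{-j},\qquad u=\sum_jb_j2^j\sigma_j,\qquad H=\sum_jb_j\sigma_j.$$

The letters after the $j$th contribute at most

$$\tfrac14n^{-j}\text{ to each coordinate of }x,\qquad\tfrac14\,2^j\sigma_j\text{ to }u,\qquad\tfrac18\sigma_j\text{ to }H. \tag{5.2}$$

The tour consists of $P=\lceil h^{2-2\gamma}\rceil$ *passes*. Pass $k$ runs through the words in the lexicographic order of $(b_1,\xi_1,b_2,\xi_2,\dots)$. Its *station* for a word is

$$\big(x,\ u,\ |x|^2+H+(k-1)h^2,\ 0\big),$$

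where $|x|$ is the Euclidean length. List all stations in order as $z^1,\dots,z^N$. Counting words gives

$$4^{-dL}h^{-(c+2\gamma)}\le N\le2h^{-(c+2\gamma)}. \tag{5.3}$$

Define frames and cells by

$$A_i(z)=z^i+\frac\kappa\Lambda M_{z^i}z,\qquad Q_i=A_i(\Lambda B)=\{z:\|z-z^i\|_{[z^i]}\le\kappa\}.$$

The doubled cells $A_i(2\Lambda B)$ lie in $dB$ and are pairwise disjoint. Indeed, stations with different words differ by at least $3h/4$ in a curved coordinate or by at least $3h^2/4$ in the marker. Stations with the same word differ only in the normal coordinate, by at least $h^2$.

**Interruptions.** *Position* $s\in\{0,\dots,N\}$ is the gap after the first $s$ stations. Put

$$I=\lceil2\log_2L\rceil,\qquad\pi=\frac1{16Ln^{dI}},$$

so that $1/\pi\le L^C$. We place two kinds of independent coins.

1. At the end of each pass, a coin of probability $1/(4P)$ erases all later passes.
2. In each pass, take any tree node $W$ of level $j<L$. At each boundary position of its descendants of level $\min\{j+I,L\}$, a coin of probability $\pi$ erases the stations of $W$ after that position.

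By a union bound, each station survives with probability at least $1/2$.

Call random pairs $(a_i,\bar z^i)_{i\le N}$ *admissible* if the following conditions hold:

- the $a_i$ are bounded and nonnegative, and $\bar z^i\in Q_i$;
- $a_i=0$ whenever station $i$ is erased;
- each coin at position $s$ is independent of the pairs with $i\le s$ and the coins at earlier positions, taken jointly.

The next lemma bounds the cancellation that admissible weights can produce.

**Lemma 5.1 (No cancellation).** *For every fixed $p\in2\Lambda B$ and all admissible pairs, the vectors $e_i=a_i(\bar z^i-p)$ satisfy*

$$g\,\mathbb E\sum_i\|e_i\|_{[p]}\le C4^L\,\mathbb E\Big\|\sum_ie_i\Big\|.$$

*Proof.* Until the last step we work within one pass $k$. Define the displacement from $p$, measured relative to its tangent plane, by

$$D(z)=\big(z_x-p_x,\ z_u-p_u,\ z_w-p_w-2\langle p_x,z_x-p_x\rangle\big).$$

At a station,

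$$D_w=|x-p_x|^2+H-H_p,\qquad H_p:=p_w-|p_x|^2-(k-1)h^2. \tag{5.4}$$

Write $D^i=D(\bar z^i)$. Let $F_s$ be the sum of $a_iD^i$ over the stations of this pass up to position $s$, and let $F$ be the sum over the whole pass.

*Windows.* A node $W$ of level $j\ge1$ has partial sums $x_W,u_W,H_W$. Call it *aligned* if

$$\|x_W-p_x\|<\tfrac12n^{-j}\quad\text{and}\quad|u_W-p_u|<\tfrac12\,2^j\sigma_j.$$

Call it *near* if in addition $|H_W-H_p|\le(d+2)\sigma_j$. Each node has at most one aligned child. Starting at the root $W_0$, follow near children for as long as possible. This gives a chain $W_0,W_1,\dots$.

The *windows* are the non-aligned children of chain nodes. They are nonrandom, and there are at most $Ln^d$ of them. The stations outside all windows form the *core*. The core is empty, or a single station at the end of the chain, or an aligned child that is not near.

A station below $W_{j-1}$, for $j\le L$, has $\|x-p_x\|\le(2\Lambda+1)n^{1-j}$. Replacing it by $\bar z^i$ therefore changes $D_w$ by at most

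$$\kappa h^2+2d\kappa h\|x-p_x\|\le\sigma_j/16.$$

The changes in $D_x$ and $D_u$ are at most $\kappa h$ and $\kappa h^2$. Hence there is a constant $C_1\ge1$ such that all stations below $W_{j-1}$ satisfy

$$\|D^i_x\|\le C_1n^{-j},\qquad|D^i_u|\le C_12^j\sigma_j,\qquad|D^i_w|\le C_1\sigma_j, \tag{5.5}$$

$$h^2\|\bar z^i-p\|_{[p]}\le C_12^L\sigma_j. \tag{5.6}$$

For a node $W$, let $j(W)$ be its level and $a(W)$ its total weight. Define

$$Z=\sum_{\text{windows }W}\sigma_{j(W)}\,a(W).$$

If $s$ is a boundary of a window, the core lies entirely on one side of $s$. Summing (5.5) over the other side gives

$$|F_{s,w}|\le C_1Z+\|F\|. \tag{5.7}$$

*Later stations lie above the tangent plane.* Suppose that the chain contains $W_{j'+1}$. Consider a station that comes after all stations of $W_{j'}$, and let $j''\le j'$ be the first level at which its word leaves the chain. We claim that

$$D^i_w\ge\sigma_{j''}/4. \tag{5.8}$$

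Compare the station with the near node $W_{j'+1}$, using (5.2). If its digit $b_{j''}$ is larger, then $H-H_{W_{j'+1}}\ge\frac78\sigma_{j''}$. Otherwise that digit is equal and $\xi_{j''}$ differs. In this case

$$|x-p_x|\ge\Big(\frac34-\frac1{2n}\Big)n^{-j''}\ge0.7\,n^{-j''},\qquad H-H_{W_{j'+1}}\ge-\tfrac18\sigma_{j''}.$$

In both cases (5.4) gives

$$D^i_w\ge\Big(0.49-\frac18-\frac{d+2}{n^2}-\frac1{16}\Big)\sigma_{j''}\ge\frac{\sigma_{j''}}4.$$

*Bounding the window weights.* Fix a window $W$ of level $j$. It fails to be aligned in some coordinate $\iota$. For every level $m$, put $\rho_m=n^{-m}$ if $\iota$ is curved, and $\rho_m=2^m\sigma_m$ if $\iota$ is the marker. By (5.2), the numbers $D^i_\iota$ have one sign on $W$ and magnitude at least $\rho_j/8$. If $s,s'$ are the boundaries of $W$, it follows that

$$\tfrac18\rho_j\,a(W)\le|F_{s,\iota}|+|F_{s',\iota}|. \tag{5.9}$$

Set

$$j'=\max\{j-I,0\},\qquad\theta=\frac{2^I\sigma_j}{4C_1\rho_j}\le2^I.$$

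The ratio $\sigma_m/\rho_m$ falls by a factor of at least two at each level. Thus (5.5) and (5.8) imply $D^i_w\ge\theta|D^i_\iota|$ for every station of the pass after $W_{j'}$. When $j'=0$ there are no such stations.

The node $W_{j'}$ has a coin at position $s$. If this coin fires, only stations after $W_{j'}$ contribute to $F-F_s$, and so

$$F_{s,w}+\theta|F_{s,\iota}|\le F_w+\theta|F_\iota|\le2^{I+1}\|F\|.$$

The coin is independent of $F_s$. The positive part of the left side therefore has expectation at most $2^{I+1}\mathbb E\|F\|/\pi$. Together with (5.7), this gives

$$\theta\,\mathbb E|F_{s,\iota}|\le C_1\mathbb EZ+L^C\,\mathbb E\|F\|.$$

The same inequality holds at $s'$. Substitute both into (5.9) and sum over the windows:

$$\mathbb EZ\le\frac{64C_1^2Ln^d}{2^I}\,\mathbb EZ+L^C\,\mathbb E\|F\|.$$

Since $2^I\ge L^2$, the first coefficient is at most $1/2$. Hence $\mathbb EZ\le L^C\,\mathbb E\|F\|$.

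*The core.* Let $e^{(k)}$ be the sum of the $e_i$ in this pass, so that $\|F\|\le C\|e^{(k)}\|$. By (5.6), the windows contribute at most $C_12^LZ$ to $h^2\sum_i\|e_i\|_{[p]}$.

If the core is a single station, the triangle inequality bounds its contribution by $C\|e^{(k)}\|+C_12^LZ$.

If the core is an aligned node $W$ of level $j$ that is not near, then (5.2) and (5.4) show that $D^i_w$ has one sign on $W$ and magnitude at least $\sigma_j$. Thus $\sigma_ja(W)\le\|F\|+C_1Z$, and (5.6) applies again.

Using $2^LL^C\le C4^L$, we obtain in every case

$$h^2\,\mathbb E\sum_{i\text{ in pass }k}\|e_i\|_{[p]}\le C4^L\,\mathbb E\|e^{(k)}\|. \tag{5.10}$$

*Summing over passes.* Let $G_k=e^{(1)}+\dots+e^{(k)}$. Let $k^*$ be the first pass whose coin of the first kind fires, with $k^*=\infty$ if there is none. Then $e^{(k)}=0$ for $k>k^*$. By admissibility,

$$\sum_k\mathbb E\|e^{(k)}\|\le2\sum_k\mathbb E\big[\|G_k\|\mathbf 1_{k^*\ge k}\big]=8P\sum_k\mathbb E\big[\|G_k\|\mathbf 1_{k^*=k}\big]\le8P\,\mathbb E\|G_P\|.$$

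Combine this with (5.10) and $gP\le2h^2$. □

### 5.2 Nesting the tours

Give a coordinate *exponent* $2$ when it is the normal or the marker, exponent $1$ when it is curved, and exponent $0$ when it is idle. These are the powers of $h$ on the diagonal of $M_p$. We choose the types so that all coordinates shrink at the same average rate.

**Lemma 5.2 (Balanced schedule).** *There is a periodic sequence of types, depending only on $K$, with two properties. In every type, the normal has a smaller index than each curved coordinate. Over a period, each coordinate has average exponent $\gamma$.*

The schedule is given in Appendix A.1. Take $J$ to be a multiple of its period.

A *block* of depth $j\le J$ is a sequence $v=(i_1,\dots,i_j)$, where $i_m$ is a station of the tour with the $m$th type. Its frame is

$$A_v=A_\varnothing\circ A_{i_1}\circ\dots\circ A_{i_j},\qquad A_\varnothing(z)=(1/K,\dots,1/K)+z/\Lambda.$$

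Put $Q(v)=A_v(\Lambda B)$ and $Q^+(v)=A_v(2\Lambda B)$. For every child $v'$ of $v$, we have $Q^+(v')\subseteq A_v(dB)$. At each depth the sets $Q^+(v)$ are disjoint. The root cell contains $\Delta$, and every point of $A_\varnothing(dB)$ gives each outcome probability at least $1/(2K)$.

Let $R_v$ be the linear part of $A_v$. Appendix A.2 shows that, at depth $j$,

$$\|R_v\|\le Ch^{\gamma j-\beta},\qquad\|R_v^{-1}\|\le Ch^{-\gamma j-\beta}, \tag{5.11}$$

where $\beta\ge0$ depends only on $K$. Assume that $2\gamma J>2\beta+1$.

**The script.** Each block of depth less than $J$ has its own independent coins, which erase its children as in Section 5.1. Each *terminal* block $v$, of depth $J$, has an independent uniform sign $\epsilon_v$. The variable $\omega$ consists of all coins and signs.

Visit in lexicographic order the terminal blocks that survive together with all their ancestors. In each such block, use the mean

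$$q_t=A_v(\epsilon_v,0,\dots,0)$$

for $\tau=\lfloor h^{-2\gamma J+2\beta+1}\rfloor$ rounds. Write $t\in v$ if round $t$ belongs to $v$ or to one of its descendants. Then $q_t\in A_v(dB)$ for every $t\in v$.

The exponents of a type sum to $c+4$, so the average value of $c$ is $d\gamma-4$. With $\nu=(d+2)\gamma-4$, equation (5.3) gives

$$T'\le2^Jh^{-(\nu+2\gamma)J},\qquad\mathbb ET'\ge2^{-J}4^{-dLJ}h^{-\nu J}\tau. \tag{5.12}$$

### 5.3 Forecasts must follow the tour

We now charge each forecast for leaving the cells of its round. Let $v_0,\dots,v_J$ be the blocks containing round $t$. Set $\lambda_t(p)=0$ if $p\in Q(v_J)$. Otherwise $p\in Q(v_j)\setminus Q(v_{j+1})$ for a unique $j$, which we call the *exit depth* of $(t,p)$. In that case put

$$\lambda_t(p)=g^{j+1}\|z_t-z\|_{[z]},\qquad z=A_{v_j}^{-1}p,\quad z_t=A_{v_j}^{-1}q_t,$$

using the norm of the $(j+1)$th type. Let

$$X=\mathbb E\sum_{t\le T'}\int\lambda_t\,d\mu_t.$$

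**Lemma 5.3 (Tracking).** *The following statements hold.*

1. *If $v$ has depth $j$, $t\notin v$ and $p\in Q^+(v)$, then $(t,p)$ has exit depth less than $j$, and $g^j\|R_v^{-1}(q_t-p)\|\le C\lambda_t(p)$.*
2. *If $p$ lies outside the terminal cell of round $t$, then $g^J\le C\lambda_t(p)$.*
3. *We have $X\le C4^{LJ}h^{-2\beta-2}\,\Gamma$.*

*Proof.* For the first statement, let $i<j$ be the depth of the last ancestor of $v$ that contains $t$. Let $v'$ be the next block on the path to $v$. Since $p\in Q^+(v')$ and sibling doubled cells are disjoint, the exit depth is $i$.

In the depth-$i$ frame, $p$ lies within $2\kappa$ of the center of $v'$, in the norm at that center. By (5.1), the norms at these two points agree within a factor of two. Thus

$$g^{i+1}\|R_{v'}^{-1}(q_t-p)\|\le C\lambda_t(p).$$

Each further change of frame multiplies the norm by at most $Ch^{-2}$. Since $g\le h^2$, the first statement follows.

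*Local weights.* Fix a block $v$ of depth $j<J$ and work in its frame. Take a grid of mesh $h^2/C_2$. Choose the constant $C_2$ so that every vector of maximum norm at most the mesh has norm $\|\cdot\|_{[p]}$ at most $\kappa/20$, for all $p\in2\Lambda B$.

Use the products of one-dimensional hat functions on this grid whose supports meet $\Lambda B$. They sum to one on $\Lambda B$ and to at most one elsewhere. They are supported in $2\Lambda B$, are $Ch^{-2}$-Lipschitz, and have overlap at most $2^d$.

Fix such a function $\varphi$, with center $p$. Regarding $\mu_t$ as a measure in frame coordinates, define for each child $i$

$$a_i=\sum_{t\in(v,i)}\int\varphi\,d\mu_t,\qquad e_i=\sum_{t\in(v,i)}\int\varphi(z)(z_t-z)\,\mu_t(dz).$$

We have $z_t\in A_i(dB)$ and $\Lambda\ge20d$. Therefore, throughout these integrals,

$$\big\|(z_t-z)-(z^i-p)\big\|_{[z^i]}\le\kappa/10. \tag{5.13}$$

Hence $e_i=a_i(\bar z^i-p)$ with $\bar z^i\in Q_i$, where we take $\bar z^i=z^i$ if $a_i=0$. The pairs with $i\le s$ depend only on the script up to the end of child $s$. That part of the script does not involve the coins of $v$ at position $s$, so the pairs are admissible.

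*No cancellation within a distant child.* Suppose that the support of $\varphi$ contains a point outside $Q_i$, and put $\rho=\|z^i-p\|_{[p]}$. By (5.1),

$$\kappa/2\le\|z^i-p\|_{[z^i]}\le(1+2d\rho)\rho.$$

It follows that $\rho\ge\kappa/4$ and $1+2d\rho\le5\rho/\kappa$. The vector in (5.13) therefore has $[p]$-norm at most $\rho/2$. Consequently,

$$\|e_i\|_{[p]}\ge a_i\rho/2,\qquad\rho/4\le\|z_t-z\|_{[z]}\le3\rho$$

for $t\in(v,i)$ and $z$ in the support of $\varphi$. The lower bound on $\|z_t-z\|_{[z]}$ proves the second statement.

*Induction on depth.* Let $X_j$ be the part of $X$ from exit depth $j$. The preceding inequalities and Lemma 5.1 give

$$X_j\le6g^{j+1}\sum_{v,\varphi}\mathbb E\sum_i\|e_i\|_{[p]}\le C4^Lg^j\sum_{v,\varphi}\mathbb E\Big\|\sum_ie_i\Big\|,$$

where $v$ ranges over depth $j$. Moreover, $\sum_ie_i$ equals $R_v^{-1}\operatorname{Res}(\varphi\circ A_v^{-1})$ minus the contribution of rounds outside $v$.

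The functions $\varphi\circ A_v^{-1}$ at this depth have overlap at most $2^d$. By (5.11), they are $Ch^{-\gamma j-\beta-2}$-Lipschitz. Apply Lemma 4.2 and (5.11) to the residuals, and the first statement to the outside rounds. Since $g^j=h^{2\gamma j}$, the result is

$$X_j\le C4^L\Big(h^{-2\beta-2}\,\Gamma+\sum_{i<j}X_i\Big).$$

Induction proves the third statement. □

### 5.4 The hidden signs

*Proof of Theorem 2.1.* For a terminal block $v$, let $\zeta_v(p)$ be the first coordinate of $A_v^{-1}p$. By (5.11), its two possible means differ by at most $Ch^{\gamma J-\beta}$. All outcome probabilities are at least $1/(2K)$. The relative entropy between the two laws of the block's $\tau$ outcomes is thus at most

$$C\tau h^{2\gamma J-2\beta}\le Ch\le1/2.$$

Condition on all coins and all other signs. Pinsker's inequality then shows that $\epsilon_v\zeta_v(p_t)\le0$ with probability at least $1/4$ in each round $t\in v$. Either $p_t\notin Q(v)$, which is charged by Lemma 5.3(2), or this event contributes at least one to

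$$Y:=\mathbb E\sum_{v}\sum_{t\in v}\int_{Q(v)}(\epsilon_v-\zeta_v)^2\,d\mu_t.$$

Here and below, $v$ ranges over terminal blocks. Hence

$$\tfrac14\mathbb ET'\le Cg^{-J}X+Y. \tag{5.14}$$

To bound $Y$, take a $1$-Lipschitz cutoff $\chi:\mathbb R^d\to[0,1]$ equal to one on $\Lambda B$ and zero outside $2\Lambda B$. Define

$$\psi_v(p)=\chi(A_v^{-1}p)\,(\epsilon_v-\zeta_v(p)).$$

These functions have disjoint supports, are bounded by $3\Lambda$, and are $Ch^{-\gamma J-\beta}$-Lipschitz. Apply Lemma 4.2 to their positive and negative parts divided by $3\Lambda$. Using (5.11) once more gives

$$\mathbb E\sum_v\sum_{t\le T'}\int\psi_v(p)\big(\zeta_v(q_t)-\zeta_v(p)\big)\,\mu_t(dp)\le Cg^{-J}h^{-2\beta}\,\Gamma.$$

The terms with $t\in v$ contribute at least $Y$, because $\zeta_v(q_t)=\epsilon_v$. By Lemma 5.3(1), the other terms contribute at least $-Cg^{-J}X$. Combining this with (5.14) and Lemma 5.3(3), we obtain

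$$g^J\,\mathbb ET'\le C4^{LJ}h^{-2\beta-2}\,\Gamma.$$

Now (5.12) and the definition of $\tau$ yield

$$\Gamma\ge C^{-1}4^{-(d+1)LJ}h^{-\nu J+4\beta+3}.$$

Given a large $T$, choose the largest $L$ with $2^Jh^{-(\nu+2\gamma)J}\le T$. The script then fits within $T$ rounds, and $h^{-(\nu+2\gamma)J}\ge T/C$. Since $4^L=h^{-\log_n4}$, we have $\Gamma\ge C^{-1}T^{\alpha}$ with

$$\alpha=\frac{\nu-(d+1)\log_n4-(4\beta+3)/J}{\nu+2\gamma}.$$

As $n$ and $J$ grow, this exponent tends to

$$\frac\nu{\nu+2\gamma}=1-\frac2{d+4-4/\gamma}=\alpha_K.$$

Fix $n,J$ so that $\alpha>\alpha_K-\varepsilon$, and then take $T$ large. The outcome distribution does not depend on the forecaster. Averaging over it supplies a fixed hard string for each forecaster. □

## 6 A complementary upper bound

*Proof of Proposition 2.2.* Constants in this section depend only on $K$. Let $m=2^k$, and restrict forecasts to the grid $\mathcal G$ of points of $\Delta$ whose coordinates are multiples of $1/m$. The game is now finite. By the minimax theorem, it suffices to respond to a known mixed adversary. Let $q_t$ be the conditional mean of $y_t$ given the history.

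*Rounding.* Every $q\in\Delta$ is the mean of a law $\pi_q$ on grid points within $1/m$ of $q$ in each coordinate. To construct it, add one common uniform variable in $[0,1)$ to the cumulative sums of $mq$ and round them down. Draw $p_t$ from $\pi_{q_t}$.

For the analysis, after outcome $i$ occurs, draw a proxy $z_t$ from the law $\pi_{q_t}(z)z_i/q_{t,i}$, maximally coupled with $p_t$. Bayes' rule shows that $y_t$ has mean $z_t$ given the past and $z_t$.

The probability that $z_t\ne p_t$ is at most $\sum_z\pi_{q_t}(z)\|z-q_t\|_1\le K/m$. The two points are always at distance $O(1/m)$. Moving all forecasts to their proxies therefore costs $O(T/m^2)$ in expectation.

*Matching.* For each outcome $i$, define measures on $\mathcal G$ by

$$N_i(z)=\#\{t:z_t=z,\ y_t\text{ is outcome }i\},\qquad N_i^*(z)=z_i\,\#\{t:z_t=z\}.$$

For any fixed partition of $\mathcal G$ into $M$ sets $S$, martingale orthogonality and Cauchy–Schwarz give

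$$\sum_S\mathbb E|N_i(S)-N_i^*(S)|\le\sqrt{MT}. \tag{6.1}$$

Round $N_i^*$ down, and then add or remove units to obtain a nonnegative integer measure $N_i'$ with the same total as $N_i$. By (6.1),

$$\mathbb E\|N_i'-N_i^*\|_1\le\sqrt T+2|\mathcal G|. \tag{6.2}$$

Move the rounds with outcome $i$ so that their counts become $N_i'$. Match within half-open dyadic cubes of $\mathbb R^d$, from the finest scale to the coarsest. The cost is at most

$$C\sum_{\ell=0}^k2^{-\ell}\sum_{S\text{ of side }2^{-\ell}}|N_i(S)-N_i'(S)|.$$

Finally, replace each occupied grid point by the empirical distribution of its assigned outcomes. The resulting sequence is exactly calibrated. Since $(N_i^*(z))_i$ is proportional to $z$, this last step costs at most $\sum_i\|N_i'-N_i^*\|_1$.

Equations (6.1) and (6.2) now give

$$\mathbb E\operatorname{CalDist}(p,y)\le C\Big(\frac T{m^2}+m^d+\sqrt T\sum_{\ell=0}^k2^{\ell(d/2-1)}\Big).$$

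Choose $m$ within a factor of two of $T^{1/(d+2)}$. The bound is $O(\sqrt T\log T)$ for $d=2$ and $O(T^{d/(d+2)})$ for $d\ge3$. □

## 7 Discussion and open directions

The threshold in Corollary 2.3 is exact, but the lower and upper exponents do not meet for $K\ge4$. In particular, the four-outcome exponent is only located in $[5/9,3/5]$. Our tours leave most of each cell unvisited, and we do not claim that the tour or the schedule is optimal.

For three outcomes, a logarithmic gap remains. All bounds here concern expected loss with $K$ fixed, and they do not improve the leading constants of the binary theorem.

## A Deferred lower-bound details

This appendix constructs the schedule of types and bounds the distortion of the nested frames.

### A.1 The balanced schedule

*Proof of Lemma 5.2.* It suffices to specify rational frequencies of types. Every frequency below is a fraction of the whole period.

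Let coordinate $1$ be the normal with frequency $\gamma/2$, and call these *first-kind steps*. In the other steps, coordinate $2$ is the normal and coordinate $1$ is idle. Coordinate $1$ thus has average exponent $\gamma$. Coordinates $3,\dots,d$ are curved except when they serve as the marker. Each serves as the marker with frequency $\gamma-1$, so each also has average exponent $\gamma$. It remains to specify coordinate $2$ in the first-kind steps.

If $4\le K\le6$, then $\gamma=(2d+2)/(2d-1)\ge4/3$. Let coordinate $2$ be the marker with frequency $3\gamma/2-2\in[0,\gamma/2]$, and curved in the remaining first-kind steps. The marker frequencies sum to

$$\frac{3\gamma}2-2+(d-2)(\gamma-1)=1,$$

so every step can be given exactly one marker. The average exponent of coordinate $2$ is

$$2\Big(1-\frac\gamma2\Big)+\frac\gamma2+\Big(\frac{3\gamma}2-2\Big)=\gamma.$$

If $K\ge6$, then $\gamma=(d-1)/(d-2)\le4/3$. The marker frequencies of coordinates $3,\dots,d$ already sum to one. Let coordinate $2$ be curved with frequency $2\gamma-2\le\gamma/2$, and idle in the remaining first-kind steps. Its average exponent is $2(1-\gamma/2)+2\gamma-2=\gamma$.

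In both cases the normal precedes every curved coordinate. □

### A.2 Distortion of the frames

Each map $M_{z^i}$ factors as $US$. The diagonal matrix $S$ contains the powers of $h$ prescribed by the type. The shear $U$ and its inverse have bounded entries. Both are unit upper triangular, because the normal precedes the curved coordinates.

Write $S_{\le m}=S_1\cdots S_m$. Up to a scalar independent of $L$, the linear part of a depth-$j$ frame is

$$U_1S_1\cdots U_jS_j=\Big(\prod_{m=1}^jS_{\le m-1}U_mS_{\le m-1}^{-1}\Big)S_{\le j}.$$

By periodicity, there is a constant $\beta_0$, depending only on $K$, such that every diagonal entry of $S_{\le m}$ lies between $h^{\gamma m+\beta_0}$ and $h^{\gamma m-\beta_0}$. Each conjugated shear and its inverse therefore have entries bounded by $Ch^{-2\beta_0}$.

In a product of unit upper triangular $d\times d$ matrices, every term of every entry contains at most $d-1$ off-diagonal factors. The product in parentheses and its inverse consequently have norm at most $Ch^{-2\beta_0(d-1)}$. This proves (5.11) with $\beta=2d\beta_0$, which is independent of $n$ and $J$.
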